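# Optimal Dependence Measures via Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lugosi and Neu (2022) showed that the mutual information in the generalization bound of Russo and Zou (2016) and Xu and Raginsky (2017) can be traded for many other dependence measures, some of which exploit the geometry of the hypothesis space. We determine how much any such trade can gain if the measure is to remain subadditive, so that running two algorithms on the same data costs at most the sum of their costs. For subgaussian Lipschitz losses and samples of size $n$, we exhibit $n$ explicit measures, ranging from algorithmic stability to a rate–distortion function. On every algorithm, the best of them gives a bound at most 3 times that of any subadditive measure that does not increase when the data are relabeled. Without the Lipschitz condition the answer is exact: Shannon's mutual information is the smallest such measure. With it there is no smallest measure, as none comes within a factor $o(\sqrt n)$ of both stability and mutual information. The proof is a coding theorem that turns repeated runs of an arbitrary algorithm into overfitting.

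## 1 Introduction

A learning algorithm $\mathcal A$ receives a sample $S=(Z_1,\dots,Z_n)$ of independent points with law $\mu$ and returns a possibly random hypothesis $W$. Given a loss $\ell$, write $\bar\ell(w,z)=\ell(w,z)-\mathbb E\,\ell(w,Z)$. The generalization error is $\mathrm{gen}(W,S)=\frac1n\sum_i\bar\ell(W,Z_i)$. If $\bar\ell(w,Z)$ is 1-subgaussian for each $w$, then by Russo and Zou (2016) and Xu and Raginsky (2017),

$$|\mathbb E\,\mathrm{gen}(W,S)|\le\sqrt{2I(W;S)/n}.\tag{1}$$

Lugosi and Neu (2022) asked which other measures of dependence can take the place of $I(W;S)$. They found a sufficient condition, strong convexity, and derived bounds in terms of $p$-norms, smoothed relative entropies and Wasserstein distances. This leaves the converse question: which dependence measures are best, and is there a much better one still to be found?

The question needs a restriction, since the worst-case generalization error is itself a dependence measure that cannot be improved. What makes mutual information useful is that it can be bounded piece by piece. We keep only a weak form of this property, subadditivity over algorithms run side by side. We also ask that the measure not grow when data points are reordered or renamed. We assume no convexity, no continuity and no particular formula. Our main result identifies the best bound of the form

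$$|\mathbb E\,\mathrm{gen}(W,S)|\le\sqrt{2H(\mathcal A)/n}$$

that such a measure $H$ can give. It applies to every algorithm, sample size and atomless data distribution. Our findings are as follows.

- For subgaussian Lipschitz losses, one kind of argument is optimal up to a factor of 3. Hide $t$ random data points, move the output slightly, and measure what the moved output reveals about the hidden points.
- For general subgaussian losses, $H(\mathcal A)\ge I(W;S)$, with no loss in the constant. The smoothed relative entropy of Lugosi and Neu is optimal in the same sense for Gaussian-smoothed losses.
- For measures that see only the law of the posterior, as theirs do, the only scale left is $t=n$.
- Stability ($t=1$) and information ($t=n$) cannot be unified by a subadditive measure. Intermediate scales can give a rate of $n^{-1/4}$ when both ends give a constant.
- For bounded Lipschitz losses, the same classification holds up to polynomial factors, with a bounded number of runs.

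The upper bounds we match are assembled from known ideas. Conditioning on all but a random subset of the sample is due to Negrea et al. (2019), and the case of a single hidden point appears in Raginsky et al. (2016). Rodríguez-Gálvez et al. (2021) gave Wasserstein versions. Perturbed outputs were used by Neu et al. (2021) and developed into rate–distortion bounds by Sefidgaran et al. (2022). Stability goes back to Bousquet and Elisseeff (2002) and earlier. Our contribution is the converse.

Earlier negative results, such as those of Bassily et al. (2018) and Haghifam et al. (2023), show that particular measures are large on particular problems. Composition is a central requirement for Dwork et al. (2015) and Steinke and Zakynthinou (2020), and Nissim et al. (2018) proved that post hoc generalization by itself does not compose. The closest work is that of Blanc, Pires and Pitassi (2025), who derive differential privacy from axioms. They also rerun an algorithm on randomly relabeled data in order to reconstruct the sample. Their conclusion is that some other algorithm, using polynomially more data, is private. Ours is a bound for the given algorithm, exact or within a constant, that accounts for geometry.

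Our analysis treats the algorithm as a multiple-access channel (Ahlswede, 1971; Liao, 1972) whose senders are the data points. Each point transmits its own digits over many runs. If the digits can be decoded even after the outputs are perturbed, some Lipschitz loss overfits. Otherwise a set of senders can be confused, and the size of that set is the scale $t$. Passing to many copies is also the method of Sefidgaran et al. (2022) and Liu (2025). In our setting all runs share one sample of fixed size.

## 2 Preliminaries

We fix $n$ and an atomless distribution $\mu$ on a Polish space. Up to null sets this space is isomorphic to $\mathcal Z=[0,1)$ with Lebesgue measure, which we use from now on. An *algorithm* is a Markov kernel from $\mathcal Z^n$ to a complete separable metric space $(\mathcal W,d)$, with $\mathbb E\,d(W,w_0)^2<\infty$ for some $w_0$. Different algorithms may have different hypothesis spaces.

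A loss is *regular* if $\bar\ell(\cdot,z)$ is 1-Lipschitz for every $z$ and $\mathbb E e^{\lambda\bar\ell(w,Z)}\le e^{\lambda^2/2}$ for all $w$ and $\lambda$. Other constants are covered by rescaling the loss and the metric. Let $G(\mathcal A)$ be the supremum of $|\mathbb E\,\mathrm{gen}(W,S)|$ over regular losses.

A *relabeling* is a map
$$g(z_1,\dots,z_n)=\big(\varphi_1(z_{\pi(1)}),\dots,\varphi_n(z_{\pi(n)})\big),$$
where $\pi$ is a permutation and each $\varphi_i$ preserves $\mu$. Thus $g(S)$ has the same law as $S$. The *joint run* $(\mathcal A_1,\dots,\mathcal A_k)$ applies $k$ algorithms to the same sample with independent randomness. Its outputs lie in the product space with metric $(\sum_jd_j^2)^{1/2}$.

**Definition.** A map $H$ from algorithms to $[0,\infty]$ is an *admissible dependence measure* if it is

- *valid:* $G(\mathcal A)\le\sqrt{2H(\mathcal A)/n}$;
- *monotone under relabeling:* $H(\mathcal A\circ g)\le H(\mathcal A)$;
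- *subadditive:* $H(\mathcal A_1,\mathcal A_2)\le H(\mathcal A_1)+H(\mathcal A_2)$.

For $t\in[n]$, let $\upsilon_t$ be the uniform law on $t$-element subsets of $[n]$, and let $T\sim\upsilon_t$ be independent of $(S,W)$. A *surrogate at scale $t$* is any $\mathcal W$-valued variable $V$ drawn from a kernel given $(T,S,W)$. Its information and distortion are
$$I_t(V)=I(S_T;V\mid S_{T^c},T),\qquad D(V)=\mathbb E\,d(W,V)^2.$$
We combine them in two ways:
$$H_t(\mathcal A)=\inf_V\Big\{\frac{3n}{t}I_t(V)+\frac{3n}{4}D(V)\Big\},\qquad
\Gamma_t(\mathcal A)=\inf_V\max\Big\{\frac nt I_t(V),\frac n8D(V)\Big\}.$$
Then $3\Gamma_t\le H_t\le9\Gamma_t$. We put $\Gamma=\min_t\Gamma_t$.

Taking $V=W$ gives $H_n\le3I(W;S)$. For $t=1$, we may let $V$ be the output after the hidden point is resampled. Then $I_1(V)=0$ and $D(V)$ is the mean-square replace-one stability.

Logarithms are natural, $\mathrm{Ent}$ is Shannon entropy, and $\mathrm{KL}(X\|P)$ is the relative entropy of the law of $X$ with respect to $P$. Relative entropy with respect to a product measure is superadditive, which gives

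$$\mathrm{Law}(X_1,\dots,X_k)\le e^{\Lambda}\bigotimes_jP_j\quad\Longrightarrow\quad\sum_j\mathrm{KL}(X_j\|P_j)\le\Lambda.\tag{2}$$

## 3 Main result and proof

**Theorem 1.** *Each of $H_1,\dots,H_n$ is admissible. Conversely, every admissible $H$ satisfies, for every algorithm $\mathcal A$,*
$$H(\mathcal A)\ \ge\ \Gamma(\mathcal A)\ \ge\ \tfrac19\min_{t\in[n]}H_t(\mathcal A).$$

The first statement is routine and is checked in Appendix A.1. The converse comes from measuring how fast an algorithm can be made to overfit by repetition. Define
$$G_k(\mathcal A)=\sup_{g_1,\dots,g_k}G(\mathcal A\circ g_1,\dots,\mathcal A\circ g_k),$$
where the supremum is over relabelings.

**Theorem 2.** *For every algorithm,*
$$\Gamma(\mathcal A)\le\liminf_{k\to\infty}\frac{n\,G_k(\mathcal A)^2}{2k}\le\sup_k\frac{n\,G_k(\mathcal A)^2}{2k}\le9\,\Gamma(\mathcal A).$$

Any admissible $H$ satisfies $nG_k(\mathcal A)^2\le2kH(\mathcal A)$. Applied to $H_t$, this proves the last inequality of Theorem 2. Applied to a general $H$, it shows that the first inequality implies the converse in Theorem 1. The rest of this section proves that first inequality.

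We begin with finite alphabets. Let $q$ be a prime, let $N=q^b$, and call the elements of $\mathcal M=\mathbb F_q^b$ *messages*. A *code* specifies, for each run $j\in[k]$, a permutation $\pi_j$ of $[n]$ and affine maps
$$c_{ji}(x)=\langle\alpha_{ji},x\rangle+\beta_{ji},\qquad i\in[n],$$
from $\mathcal M$ to $\mathbb F_q$. The code is *balanced* if every $\alpha_{ji}$ is nonzero. For $m\in\mathcal M^n$, the input of run $j$ is
$$u_j(m)=\big(c_{ji}(m_{\pi_j(i)})\big)_{i\le n}.$$

Let $\kappa_1,\dots,\kappa_k$ be channels from $\mathbb F_q^n$ to a finite metric space $\mathcal Y$. Let $P_j$ be the input–output law of $\kappa_j$ under a uniform input. Given a code, draw $M$ uniformly from $\mathcal M^n$, and draw $Y_j\sim\kappa_j(\cdot\mid u_j(M))$ independently for each $j$.

Fix $a>0$. Two elements $(m,y)$ and $(m',y')$ of $\mathcal M^n\times\mathcal Y^k$ *conflict* if $m\ne m'$ and $d(y,y')<2a$. A set without conflicts is *separated*.

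Finally, for a random triple with $|T|=t$ and $U\in\mathbb F_q^n$, define the deficiency
$$\mathrm{def}(T,U,V)=t\log q-\mathrm{Ent}(U_T\mid T,U_{T^c},V).$$
It is convex in the joint law. It equals $I(U_T;V\mid U_{T^c},T)$ when $U$ is uniform and independent of $T$.

The central step shows that if no code can be decoded robustly, then approximate surrogates exist.

**Lemma 3.** *Let $N\ge2nk$, $\varepsilon\in(0,1)$ and $\Lambda=\log(2n/\varepsilon)$. Suppose that, for every balanced code, every separated set contains $(M,Y)$ with probability less than $1-\varepsilon$. Then there are $t\in[n]$ and random variables $(T_j,U_j,Y_j,V_j)_{j\le k}$, with $|T_j|=t$ and $V_j\in\mathcal Y$, such that*

$$\sum_j\mathrm{KL}(U_j,Y_j\|P_j)\le\Lambda,\qquad
\sum_j\mathrm{KL}(T_j,U_j,Y_j\|\upsilon_t\otimes P_j)\le\Lambda+t\log n,\tag{3}$$

$$\sum_j\mathrm{def}(T_j,U_j,V_j)\le\Lambda+t\log(nN),\qquad
\sum_j\mathbb E\,d(Y_j,V_j)^2\le4a^2.\tag{4}$$

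*Proof.* Fix a balanced code $c$, and let $P^c$ be the law of $(M,Y)$. Consider symmetric nonnegative weights on conflicting ordered pairs whose row sums are at most $P^c$. Choose such weights with the largest total mass.

The elements whose row sum is strictly below $P^c$ form a separated set, since otherwise a weight could be increased. The remaining elements therefore have probability above $\varepsilon$, so the total weight exceeds $\varepsilon$. After normalizing, we obtain a law on conflicting pairs with both marginals at most $P^c/\varepsilon$.

Let $\mathbb P$ be the law of $(C,M,Y)$ when all parameters of the code $C$ are independent and uniform. Such a code is balanced with probability at least $1-nk/N\ge1/2$.

Now draw $C$ uniformly among balanced codes, and then a conflicting pair $(M,Y),(M',Y')$ from the law above. Put $J=\{i:M_i\ne M'_i\}$. Some $t\in[n]$ satisfies $\Pr(|J|=t)\ge1/n$, and we condition on this event. The laws of both $(C,M,Y)$ and $(C,M',Y')$ are then at most $e^\Lambda\mathbb P$. Set
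$$T_j=\pi_j^{-1}(J),\qquad U_j=u_j(M),\qquad U'_j=u_j(M'),\qquad V_j=Y'_j.$$
The distortion bound in (4) holds because the pair conflicts.

Under $\mathbb P$, the uniform offsets $\beta_{ji}$ make the pairs $(U_j,Y_j)$ independent with laws $P_j$. So (2) gives the first bound in (3).

The law of $(C,M,Y,J)$ is at most $e^\Lambda n^t\,\mathbb P\otimes\upsilon_t$. Under $\mathbb P\otimes\upsilon_t$, the triples $(T_j,U_j,Y_j)$ are independent with laws $\upsilon_t\otimes P_j$. So (2) gives the second bound in (3).

For the deficiency, use the following reference law. Draw $(C,M',Y')\sim\mathbb P$, and then draw $M$ uniformly among the at most $(nN)^t$ vectors at Hamming distance $t$ from $M'$. The actual law of $(C,M',Y',M)$ is at most $e^\Lambda(nN)^t$ times this one.

A uniformly random affine map takes independent uniform values at two distinct points. Hence, under the reference law and given $(M,M')$, the quadruples $(T_j,U'_j,V_j,U_j)$ are independent across $j$, with laws that do not depend on $(M,M')$. In each of them, $U_j$ agrees with $U'_j$ outside $T_j$, and its restriction to $T_j$ is uniform given $(T_j,U'_j,V_j)$. By (2) and the chain rule,
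$$\sum_j\Big[t\log q-\mathrm{Ent}\big((U_j)_{T_j}\mid T_j,U'_j,V_j\big)\Big]\le\Lambda+t\log(nN).$$
Conditioning on $(U_j)_{T_j^c}=(U'_j)_{T_j^c}$ in place of all of $U'_j$ can only increase the entropy. This proves (4). ∎

Next we show that a large separated set yields a loss that overfits. Let $\rho:\mathcal W\to\mathcal Y$ be a measurable map onto a finite subset of $\mathcal W$, and put $\eta^2=\mathbb E\,d(W,\rho(W))^2$. Separability and dominated convergence allow $\eta$ to be arbitrarily small. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. For all runs, take the channel
$$\kappa(\cdot\mid u)=\mathrm{Law}\big(\rho(W)\ \big|\ \lfloor qS\rfloor=u\big),$$
and call its input–output law $P$.

**Lemma 4.** *Let $p=n/N<1/2$ and $a^2=2\log(N/2n)$. If some balanced code has a separated set $E$ of probability at least $1-\varepsilon$, then*
$$G_k(\mathcal A)\ge\frac{(1-\varepsilon-p)\,a-\eta\sqrt k}{1+2p}.$$

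*Proof.* Let $\mathsf m(z)\in\mathcal M$ consist of the first $b$ digits of $z$ in base $q$, and let $\{\cdot\}$ denote the fractional part. For shifts $\theta_{ji}\in[0,1)$, define
$$\varphi_{ji}(z)=\frac{c_{ji}(\mathsf m(z))+\{Nz+\theta_{ji}\}}{q}.$$
These maps preserve $\mu$ because the code is balanced. Together with $\pi_j$ they define a relabeling $g_j$.

Take the shifts independent and uniform, and let $M_i=\mathsf m(Z_i)$. Given $S$, the inputs $g_j(S)$ are independent and uniform on the cubes indexed by $u_j(M)$. So if $\mathbf W=(W_1,\dots,W_k)$ is the output of the joint run and $Y_j=\rho(W_j)$, then $(M,Y)\in E$ with probability at least $1-\varepsilon$. Also $\mathbb E\,d(\mathbf W,Y)\le\eta\sqrt k$.

For a message $x$, let $E_x$ be the set of $y$ such that $(m,y)\in E$ for some $m$ that has $x$ as a coordinate. With $d(w,\emptyset)=\infty$, define
$$\ell(w,z)=\big(a-d(w,E_{\mathsf m(z)})\big)_+ .\tag{5}$$
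On the event $(M,Y)\in E$, every training point has loss at least $a-d(\mathbf W,Y)$. The expected training loss is therefore at least $(1-\varepsilon)a-\eta\sqrt k$.

Now fix any $w$. Since $E$ is separated, all $(m,y)\in E$ with $d(w,y)<a$ share the same $m$. So $\ell(w,\cdot)$ takes values in $[0,a]$ and vanishes outside a set of measure $p$. Its mean is at most $pa$ and is a $2p$-Lipschitz function of $w$. Hence $\bar\ell(\cdot,z)$ is $(1+2p)$-Lipschitz.

The inequality of Kearns and Saul (1998; see Berend and Kontorovich, 2013, for a proof) states that a variable $X\in[0,1]$ with mean $p_0\in(0,1/2)$ satisfies
$$\log\mathbb Ee^{\lambda(X-p_0)}\le\frac{(1-2p_0)\lambda^2}{4\log((1-p_0)/p_0)}\qquad\text{for all real }\lambda.$$
For $X=\ell(w,Z)/a$ we have $p_0\le p$, so the logarithm in the denominator is at least $\log(1/2p)=a^2/2$. The case $p_0=0$ is trivial. Thus $\bar\ell(w,Z)$ is 1-subgaussian, and $\ell/(1+2p)$ is regular.

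The loss does not depend on the shifts. The claim follows by fixing shifts whose expected generalization error is at least the average. ∎

We can now finish the proof of Theorem 2. Suppose that
$$\liminf_k\frac{nG_k^2}{2k}<h'<h<\infty.$$
We show that $\Gamma(\mathcal A)\le h$. Take $\varepsilon$ and $\eta$ small enough that $(1-\varepsilon)\sqrt{2h/n}-\eta>\sqrt{2h'/n}$, and fix $\rho$ and $q$. For each $k$ put $b=\lceil kh/(n\log q)\rceil$, so that
$$\log N=kh/n+O(1),\qquad a^2=2kh/n+O(1).$$

The conclusion of Lemma 4 fails for infinitely many $k$. Lemma 3 therefore applies for infinitely many $k$, and along a subsequence it returns the same $t$. Average the laws of $(T_j,U_j,Y_j,V_j)$ over $j$. These averages live on a fixed finite set, so they have a limit point. By convexity and continuity, (3) and (4) show that under the limit law

$$(T,U,Y)\sim\upsilon_t\otimes P,\qquad I(U_T;V\mid U_{T^c},T)\le\frac{th}{n},\qquad\mathbb E\,d(Y,V)^2\le\frac{8h}{n}.\tag{6}$$

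It remains to turn this law into a surrogate for $\mathcal A$. Put $U=\lfloor qS\rfloor$. Given $S$, couple $Y\sim\kappa(\cdot\mid U)$ maximally with $\rho(W)$, and let $\tau_q=\Pr(Y\ne\rho(W))$. Averages of an integrable function over the cubes of side $1/q$ converge to it in $L^1$, so $\tau_q\to0$ as $q\to\infty$.

Draw $T$ independently, and draw $V$ from the conditional law in (6) given $(T,U,Y)$. The law of $V$ given $(T,S)$ depends only on $(T,U)$. Since the data points are independent,
$$I_t(V)=I(U_T;V\mid U_{T^c},T)\le th/n.$$
By the triangle inequality,
$$\sqrt{D(V)}\le\eta+\mathrm{diam}(\mathcal Y)\sqrt{\tau_q}+\sqrt{8h/n}.$$
Letting $q\to\infty$ and then $\eta\to0$ gives $\Gamma(\mathcal A)\le h$. This proves Theorems 1 and 2. ∎

## 4 Applications

### 4.1 Mutual information

First drop the Lipschitz condition, so that the metric plays no role. Let $G_k^\circ$ be defined like $G_k$, but over all 1-subgaussian losses. Under repetition, (1) is attained by every algorithm, including its constant.

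**Corollary 5.** *For every algorithm,*
$$\lim_{k\to\infty}\frac{n\,G_k^\circ(\mathcal A)^2}{2k}=I(W;S).$$
*Hence $I(W;S)$ is the smallest measure that is subadditive, monotone under relabeling, and valid for all 1-subgaussian losses.*

*Proof.* Mutual information has these three properties, which gives the upper bound on the limit.

For the lower bound, let $Y$ be the cell containing $W$ in a finite partition of $\mathcal W$. Let $\mathcal A_\lambda$ output $Y$, with distinct cells at distance $\lambda$. Then $G_k^\circ(\mathcal A)\ge G_k(\mathcal A_\lambda)$.

Suppose that the lower limit in the statement is below $h<\infty$. For each $\lambda$, Theorem 2 gives a scale $t$ and a surrogate with $I_t(V)\le th/n$ and $\Pr(V\ne Y)\le8h/(n\lambda^2)$. By Fano's inequality, as $\lambda\to\infty$,
$$I(S_T;Y\mid S_{T^c},T)\le I_t(V)+\mathrm{Ent}(Y\mid V)\le th/n+o(1).$$
Expand $I(S;Y)$ by the chain rule in a uniformly random order. The terms are nondecreasing, because $I(Z_i;Y\mid S_B)=I(Z_i;Y,S_B)$ grows with the set $B\not\ni i$. The left side above is the sum of the last $t$ terms, so it is at least $(t/n)I(S;Y)$. Thus $I(S;Y)\le h$, and we take the supremum over partitions. ∎

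In particular, a valid refinement of (1) that is monotone under relabeling must give up subadditivity. The single-letter bound of Bu et al. (2020) is an example.

Now take Euclidean hypothesis spaces and losses of the form $\ell(w,z)=\mathbb Ef(w+\sigma\xi,z)$, where $\xi$ is standard Gaussian and $f$ is a bounded 1-subgaussian loss. Such a loss has the same expected generalization error at $W$ as $f$ has at $W+\sigma\xi$. Smoothing a joint run amounts to smoothing each run. So by Corollary 5, the smallest subadditive, relabeling-monotone measure valid for this class is $I(W+\sigma\xi;S)$. This is the expected smoothed relative entropy of Lugosi and Neu (2022, Section 4.3).

### 4.2 Measures of the posterior

The measures of Lugosi and Neu have the form $\mathbb E\,h(P_{W|S})$, where $h$ may depend on the marginal law of $W$. They are unchanged when the algorithm is preceded by *any* $\mu^n$-preserving map of the whole sample. This extra symmetry removes all scales but one.

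**Corollary 6.** *If an admissible $H$ is monotone under all $\mu^n$-preserving maps, then $H\ge\Gamma_n\ge H_n/9$. The measure $H_n$ is itself monotone under these maps.*

*Proof.* In Section 3, let each $c_{ji}$ be an affine function of the whole vector $m\in\mathbb F_q^{bn}$, and put $u_j(m)=(c_{ji}(m))_i$. Call the code balanced if every $u_j$ is onto. A uniform code fails to be balanced with probability at most $k(q/N)^n$, which is below $1/2$ for large $k$. The maps $g_j$ in Lemma 4 then preserve $\mu^n$.

Any two distinct vectors $m,m'$ now give independent uniform inputs. So Lemma 3 holds with $t=n$ and $T_j=[n]$, by drawing $M$ uniformly from $\mathcal M^n\setminus\{M'\}$ in the last reference law. The rest of the proof is unchanged. The last statement follows as in Appendix A.1. ∎

The measure $H_n$ moves the posterior at a quadratic transport cost and then pays for the remaining mutual information. Up to a constant, this combination of the relative entropy and the Wasserstein-2 distance is the best subadditive measure of the posterior for regular losses.

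### 4.3 Stability and information

One might hope for a single admissible measure that is as good as every $H_t$. The next result rules this out. Consider the algorithms
$$\mathcal A_1(S)=S/\sqrt n\in\mathbb R^n,\qquad\mathcal A_2(S)=\sum_i\lfloor2Z_i\rfloor\bmod2\in\mathbb R.$$
The first is stable: replacing the hidden coordinate by its mean gives $H_1(\mathcal A_1)\le1/16$. The second reveals one bit, so $H_n(\mathcal A_2)\le3\log2$.

**Corollary 7.** *For $n\ge70$, every admissible $H$ satisfies $H(\mathcal A_1)+H(\mathcal A_2)\ge\sqrt n/24$.*

*Proof.* Let $V$ be a surrogate for the joint run with $I_t(V)\le th/n$ and $D(V)\le8h/n$, where $h\le n/200$.

Rounding the last coordinate of $V$ predicts the parity with error probability at most $4D(V)\le0.16$. The parity is uniform given $(T,S_{T^c})$, so Fano's inequality gives $I_t(V)\ge1/4$. Hence $t\ge n/(4h)$.

The differential entropy of $S_T$ given $(T,S_{T^c},V)$ is $-I_t(V)$. The Gaussian maximum-entropy bound then gives
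$$D(V)\ge\frac tn\cdot\frac{e^{-2I_t(V)/t}}{2\pi e}\ge\frac{t}{18n}.$$
Hence $t\le144h$.

Together these bounds force $h\ge\sqrt n/24$. Since $n/200\ge\sqrt n/24$, we get $\Gamma(\mathcal A_1,\mathcal A_2)\ge\sqrt n/24$. Theorem 1 and subadditivity complete the proof. ∎

The proof also shows that $\Gamma_1$ and $\Gamma_n$ are at least $n/200$ for this joint run, so neither end of the family gives a vanishing bound. At scale $t=\lceil\sqrt n\rceil$, replacing the hidden coordinates by their means gives $H_t\le(3n/t)\log2+t/16$. This bounds the generalization error by $O(n^{-1/4})$.

### 4.4 Bounded losses

The losses used for Theorem 2 are 1-subgaussian, but their range grows with $k$. For losses in $[0,1]$ there is a distribution-free counterpart with a bounded number of runs. It uses the supersamples of Steinke and Zakynthinou (2020).

For $z\in\mathcal Z^{n\times2}$, let $X$ be uniform on $\{0,1\}^n$ and let $W=\mathcal A(z_{1,X_1},\dots,z_{n,X_n})$. With surrogates drawn given $(T,X,W)$, define
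$$B_t(\mathcal A)=\sup_z\inf_V\Big\{\frac1tI(X_T;V\mid X_{T^c},T)+\mathbb E\min\{1,d(W,V)^2\}\Big\},\qquad B=\min_tB_t.$$

In this subsection the maps $\varphi_i$ in a relabeling may be arbitrary measurable maps. Let $G_k^{\mathrm b}(\mathcal A)$ be the supremum of $|\mathbb E\,\mathrm{gen}|$ over joint runs of $k$ relabelings of $\mathcal A$, all data distributions, and all $[0,1]$-valued losses that are 1-Lipschitz in $w$.

**Theorem 8.** *There is a universal constant $C$ such that, for all $\mathcal A$ and $k$,*
$$G_k^{\mathrm b}(\mathcal A)\le\sqrt{6kB(\mathcal A)},\qquad\text{and}\qquad G_k^{\mathrm b}(\mathcal A)<\frac14\ \Longrightarrow\ B(\mathcal A)\le\frac{C\log^2(2nk)}{\sqrt k}.$$

The proof is in Appendix A.2. Up to constants and logarithms, the number of runs needed to overfit thus lies between $1/B$ and $1/B^2$. No composition rule appears in the statement. Any argument that shows an algorithm to be safe for many relabeled runs implies that one of the $B_t$ is small.

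## 5 Conclusion

We close with the limits of these results and some questions they raise.

**Sharp constants.** Corollary 5 is exact, while Theorem 2 leaves a factor of 3 in the error. Our codes use a single rate and a single decoding radius. An exact formula may require layered codes, in which fewer digits are decoded under larger perturbations.

**Bounded losses.** The gap between $1/B$ and $1/B^2$ arises when the confused set of Lemma 3 is converted into a uniformly random set and the marginals are corrected. We expect $1/B$ to be the right order up to logarithms, but we do not prove this.

**Smaller classes of losses.** Our converse constrains measures that are valid for all regular losses, or for all Gaussian-smoothed ones. It does not constrain a measure that is valid only for convex losses, say. Nor does it decide the dependence on the dimension for the infinitely smooth losses of Lugosi and Neu. The growth of the error under relabeled runs can be defined for these classes too, and it bounds every valid, relabeling-monotone, subadditive measure from below.

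## Appendix A. Omitted proofs

### A.1 Admissibility of $H_t$

*Validity.* Since $T$ is independent of $(S,W)$,
$$\mathbb E\,\mathrm{gen}(W,S)=\mathbb E\Big[\frac1t\sum_{i\in T}\bar\ell(W,Z_i)\Big].$$
Replacing $W$ by a surrogate $V$ changes this by at most $\sqrt{D(V)}$. Given $(T,S_{T^c})$, the hidden points are $t$ independent draws from $\mu$, so (1) applies to $V$. By Jensen's inequality,
$$G(\mathcal A)\le\sqrt{2I_t(V)/t}+\sqrt{D(V)}.$$
The inequality $(x+y)^2\le3x^2+\frac32y^2$ now gives $G(\mathcal A)^2\le2H_t(\mathcal A)/n$.

*Relabeling.* Let $W$ be the output of $\mathcal A\circ g$, and put $S'=g(S)$ and $T'=\pi^{-1}(T)$. Apply a surrogate kernel of $\mathcal A$ to $(T',S',W)$. The distortion is unchanged. The law of $V$ given $(T,S)$ is its law given $(T',S')$. Its law given $(T,S_{T^c})$ is its law given $(T',S'_{T'^c})$, because $S'_{T'}$ has law $\mu^t$ under either conditioning. So the information is unchanged as well.

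*Subadditivity.* Draw surrogates $V_1,V_2$ for the two algorithms with the same $T$ and independent randomness. Their distortions add. They are conditionally independent given $(T,S)$, so $I_t(V_1,V_2)\le I_t(V_1)+I_t(V_2)$. ∎

### A.2 The proof of Theorem 8

*The upper bound.* Draw $z$ with i.i.d. entries and condition on it. The expected generalization error is the average over $z$ of
$$\mathbb E\Big[\frac1t\sum_{i\in T}\big(\ell(W,z_{i,X_i})-\ell(W,z_{i,1-X_i})\big)\Big].$$
For a fixed hypothesis the summands are independent, centered and in $[-1,1]$. As in A.1, the absolute value of this expression is at most
$$\sqrt{2I(X_T;V\mid X_{T^c},T)/t}+2\sqrt{\mathbb E\min\{1,d(W,V)^2\}}.$$
By Cauchy–Schwarz it is at most $\sqrt{6B_t}$. The measure $B_t$ is subadditive as in A.1. It is monotone because a relabeling maps supersamples to supersamples. This proves the first claim.

*The converse.* Below, $C$ denotes universal constants. Let $L=\lfloor\log_2n\rfloor+1$. Since $B\le\log2$, we may assume that $k\ge L$ and that the quantity $\delta$ defined below is at most $1/4$.

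For each power of two $s\le n$, choose a supersample $z^s$ at which the infimum defining $B_s$ is at least $B/2$. Assign each run to one of these scales, with at least $\lfloor k/L\rfloor$ runs per scale.

Take $q=2$, $a=1$, $\varepsilon=1/2$, and a power of two $N\in[8nk,16nk)$. Let the data be uniform on $[0,1)$. In a run $j$ of scale $s$, position $i$ receives the entry of row $i$ of $z^s$ selected by the $i$-th coordinate of $u_j(M)$.

Only finitely many inputs occur. So we can choose a finite quantizer $\rho$ with $\mathbb E\min\{1,d(W,\rho(W))\}\le1/(16k)$ on each of them. Let $\kappa_j$ be the resulting channels. If a separated set had probability at least $1/2$, the loss (5) would have expected generalization error at least $\frac12-\frac1{16}-\frac18>\frac14$. Hence Lemma 3 applies.

Let $t$ be the size it returns, and choose the scale $s$ with $s\le t<2s$. Let $P$ be the input–output law of the channel at that scale. Averaging over the runs of scale $s$ gives a law of $(T,X,Y,V)$ satisfying, with $\delta=C\log^2(2nk)/k$,
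$$\mathrm{KL}(X,Y\|P)\le\delta,\qquad\mathrm{KL}(T,X,Y\|\upsilon_t\otimes P)\le\delta s,$$
$$\mathrm{def}(T,X,V)\le\delta s,\qquad\mathbb E\,d(Y,V)^2\le\delta.$$
We convert this law into a surrogate at scale $s$ in three steps.

*Step 1: the size of the set.* Replace $T$ by a uniformly random $s$-element subset of it. The second bound persists, with $\upsilon_s$, by data processing. The third persists because revealing $t-s$ bits lowers the conditional entropy by at most $(t-s)\log2$. We continue to call the set $T$.

*Step 2: independence of the set.* Let $f$ be a function on $s$-element sets that is 1-Lipschitz for the distance $|T\setminus T'|$. Reveal the elements of a uniform set one at a time. Swapping two candidates for the next element shows that each martingale increment of $f$ has conditional range at most 1. Hoeffding's lemma then gives
$$\log\mathbb E_{\upsilon_s}e^{\lambda(f-\mathbb Ef)}\le s\lambda^2/8.$$
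By the Donsker–Varadhan and Kantorovich dualities (Bobkov and Götze, 1999), every law $\nu$ can be coupled with $\upsilon_s$ at expected distance at most $\sqrt{s\,\mathrm{KL}(\nu\|\upsilon_s)/2}$.

Apply this conditionally on $(X,Y)$. We obtain $T^+\sim\upsilon_s$, independent of $(X,Y)$, such that $R=|T\setminus T^+|$ has $\mathbb ER\le s\sqrt\delta$.

Let $\Xi=(T^+,X_{T\setminus T^+})$. Given $T$ and $R=r$, it takes at most $(2n^2)^r$ values. Compare its law with the subprobability measure that gives each such value mass $(1-\sqrt\delta)(\sqrt\delta/2n^2)^r$. This yields
$$\mathrm{Ent}(\Xi\mid T)\le Cs\sqrt\delta\log(2n/\delta).$$
The triple $(T,X_{T^c},\Xi)$ determines $T^+$ and the bits of $X$ outside $T^+$. Therefore
$$\mathrm{def}(T^+,X,V)\le\mathrm{def}(T,X,V)+\mathrm{Ent}(\Xi\mid T)\le Cs\sqrt\delta\log(2n/\delta).$$

*Step 3: the marginal.* Keep the kernel of $V$ given $(T^+,X,Y)$, and replace the law of $(X,Y)$ by $P$. By Pinsker's inequality, the joint law moves by at most $\theta=\sqrt\delta\le1/2$ in total variation. The truncated distortion changes by at most $\theta$. Under such a change, the conditional entropy of an $s$-bit variable changes by at most $\theta s\log2$ plus the binary entropy of $\theta$ (Alhejji and Smith, 2020).

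With $Y=\rho(W)$, we now have a surrogate for $z^s$ at scale $s$. Quantization at most doubles its truncated distortion and adds $1/(8k)$. Consequently,
$$\frac B2\le C\sqrt\delta\log(2n/\delta)\le\frac{C\log^2(2nk)}{\sqrt k}.\qquad∎$$
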